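# Two Predictions Suffice: The Exact Target-dependent Membership Leakage of High-dimensional Risk Minimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Membership Inference (MI) attack decides whether a given record was used to train a model. For dimension proportional to the sample size, Azize and Basu (2025) found the optimal attack on the empirical mean of data with independent coordinates. They left open the cases of learned models and of dependent data. We determine the optimal attack, and its exact asymptotic trade-off function, against ridge-regularised linear predictors trained with any smooth Lipschitz convex loss, such as the logistic loss. The attacker sees every parameter exactly. The features may follow a mixture of arbitrary Lipschitz generative models with a small Gaussian component. For all but a vanishing fraction of targets, the likelihood ratio depends on only two predictions of the model: one at the target and one at a whitened copy of it. The leakage combines a Mahalanobis term with a leverage term that influence functions miss. We also characterise when the prediction at the target alone is optimal.

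## 1 INTRODUCTION

MI attacks are the standard way to measure what a statistic or a model reveals about one record (Homer et al., 2008; Shokri et al., 2017). A failed attack certifies little unless it is the best possible one. The best attack is a Likelihood Ratio (LR) test, which requires the density of the released object.

For the empirical mean, Sankararaman et al. (2009) analysed this test when the dimension $d$ is proportional to the sample size $n$. This is the regime in which a typical record is neither hidden nor certainly exposed. Azize and Basu (2025) showed that, for independent coordinates, the leakage of a fixed target is governed by its Mahalanobis distance. They proposed to treat risk minimisers by replacing each record with its influence function, and left the validity of this step open. The underlying expansion assumes a fixed dimension, and fails when $d\asymp n$. This leaves the question

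> *What is the optimal attack on a trained high-dimensional model, and how much does each target leak?*

Existing answers restrict the attacker or the model. Tan et al. (2022) and Dorseuil et al. (2026) analyse Gaussian least squares when only the target's prediction or loss is observed. Aubinais et al. (2023) bound the success of all attacks on functions of empirical means, with constants that depend on $d$. Sablayrolles et al. (2019) find the loss sufficient when the parameters follow a Gibbs distribution, and the widely used attack of Carlini et al. (2022) is built on the target's logit. Suri et al. (2024) argue from a quadratic approximation of training that the parameters reveal more. So we also ask

> *When does the prediction at the target carry all the membership information in the parameters?*

**Contributions.**

1. *The optimal attack on risk minimisers.* We find the asymptotic LR of the exact minimiser, for non-Gaussian features with dependent coordinates (Theorem 3.1). The $d$-dimensional game reduces to an explicit two-dimensional one. To our knowledge, this is new even for logistic regression with Gaussian features.

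2. *A two-part explanation of hardness.* A target leaks through the Mahalanobis norm of its gradient and through its leverage. A target with zero influence function can leak a constant amount.

3. *The value of seeing the parameters.* We compute the best attack that sees only the target's prediction. We give a necessary and sufficient condition for it to be optimal (Theorem 4.1).

**Table 1: Asymptotic log-LR scores**, in the notation of Section 3.

| Observation | Score |
|---|---|
| Empirical mean (Azize and Basu, 2025) | $V-m/2$ |
| All parameters of a risk minimiser | $\log(1+\gamma f''(U))-f'(U)V-mf'(U)^2/2$ |
| Its prediction at the target | the same, with $(V,m)$ replaced by $(\gamma U/s^2,\gamma^2/s^2)$ |

## 2 MEMBERSHIP INFERENCE GAMES

### 2.1 Fixed-target MI Game

We use the game of Ye et al. (2022) and Azize and Basu (2025), with a fixed target $z^\star=(x^\star,y^\star)$. Under $H_0$, the dataset consists of $n+1$ independent records from a distribution $\mathcal D$. Under $H_1$, one of them is replaced by $z^\star$. The mechanism releases

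$$\hat\theta=\arg\min_{\theta\in\mathbb R^d}\ \sum_i\ell(x_i^\top\theta,y_i)+\frac{\lambda n}{2}\|\theta\|^2. \tag{1}$$

We write $P_{\rm out}$ and $P_{\rm in}$ for its two laws. The attacker knows $\mathcal D$, $z^\star$ and the mechanism.

### 2.2 Optimal Adversaries and Leakage

The *leakage* $\xi_n(z^\star)=\mathrm{TV}(P_{\rm in},P_{\rm out})$ is the largest advantage of any attack. The *trade-off function* $\mathrm{Pow}_n(\alpha,z^\star)$ is the largest power of a randomised test with false positive rate at most $\alpha\in(0,1)$. By the Neyman–Pearson lemma,

$$\mathrm{Pow}_n(\alpha,z^\star)=\min_{k\ge0}\Big\{k\alpha+\sup_{\mathcal A}\big(P_{\rm in}(\mathcal A)-kP_{\rm out}(\mathcal A)\big)\Big\}. \tag{2}$$

## 3 TARGET-DEPENDENT LEAKAGE OF RISK MINIMISERS

**Assumptions and the asymptotic regime.** A record is generated from an arbitrary latent variable $\omega$, which determines its label $y$. Its features are

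$$x=F_\omega(g)+\sigma_\omega\zeta .$$

Here $g$ and $\zeta$ are standard Gaussian vectors, $g$ has any dimension, and $\omega,g,\zeta$ are independent. All spaces are standard Borel and all maps are measurable. Put $\mu_\omega=\mathbb E[x\mid\omega]$ and $\Sigma_\omega=\mathrm{Cov}(x\mid\omega)$. We let $n\to\infty$ with a constant $K\geq1$ fixed. Everything else may depend on $n$.

- **(A1)** $d/n$ and $\lambda$ lie in $[1/K,K]$.
- **(A2)** Each $\ell(\cdot,y)$ is convex and $C^3$, with its first three derivatives bounded by $K$ in absolute value.
- **(A3)** Each $F_\omega$ is $K$-Lipschitz, $0\le\sigma_\omega\le K$, and $\mathbb E\exp(\|\mu_\omega\|^2/K^2)\le2$.
- **(A4)** With probability at least $1/K$, both $\sigma_\omega\ge1/K$ and $|\ell'(0,y)|\ge1/K$.

This covers Gaussian mixtures with bounded means and unequal well-conditioned covariances. It covers class-conditional Lipschitz generator networks, as modelled by Seddik et al. (2020), with any fixed positive amount of feature noise. No linear model relating labels to features is assumed.

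**Notations.** Let $\theta_0$ solve (1) on $n$ independent records, and let $\bar\theta=\mathbb E\theta_0$. Define

$$\psi_i=\ell'(x_i^\top\theta_0,y_i),\qquad D_i=\ell''(x_i^\top\theta_0,y_i),$$
$$A=\Big(\sum_iD_ix_ix_i^\top+\lambda nI\Big)^{-1},\qquad \kappa_i=D_i(1-D_ix_i^\top Ax_i)\in[0,K].$$

The effective gradient covariance and the effective Hessian are

$$C=\mathbb E[\psi_1^2\,\Sigma_{\omega_1}],\qquad H=\lambda I+\mathbb E[\kappa_1\Sigma_{\omega_1}].$$

Their eigenvalues are bounded above and away from zero for large $n$ (Lemma B.1). The target enters through its loss $f(u)=\ell(x^{\star\top}\bar\theta+u,y^\star)$ and three numbers:

$$m=\frac{x^{\star\top}C^{-1}x^\star}{n},\qquad\gamma=\frac{x^{\star\top}H^{-1}x^\star}{n},\qquad s^2=\frac{x^{\star\top}H^{-1}CH^{-1}x^\star}{n}.$$

Given a released $\theta$, the attack computes two centred predictions,

$$U=x^{\star\top}(\theta-\bar\theta),\qquad V=(HC^{-1}x^\star)^\top(\theta-\bar\theta),$$

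and thresholds

$$\boxed{L=\big(1+\gamma f''(U)\big)\exp\Big(-f'(U)V-\frac m2f'(U)^2\Big).} \tag{3}$$

**The two-dimensional game.** In the limiting game, the observation under $H_0$ is

$$(U,V)\sim\mathcal N\left(0,\begin{pmatrix}s^2&\gamma\\ \gamma&m\end{pmatrix}\right). \tag{4}$$

Under $H_1$ it is the pair $(U',V')$ defined by

$$U'+\gamma f'(U')=U,\qquad V'=V-mf'(U'). \tag{5}$$

The LR of this game is $L$. To see this, write $(U,V)=(a^\top Z,b^\top Z)$ with $Z$ standard Gaussian in $\mathbb R^2$. The map $z\mapsto z+f'(a^\top z)b$ is a diffeomorphism with Jacobian $1+\gamma f''(a^\top z)$. Applying its inverse to $Z$ gives (5), and a change of variables gives (3). In particular $\mathbb E_GL=1$, where $\mathbb E_G$ denotes expectation under (4).

**Main result.**

**Theorem 3.1 (Target-dependent leakage of risk minimisers).** *Assume (A1)–(A4). There are positive semidefinite matrices $Q_n$, independent of the target, with $\operatorname{tr}Q_n\to0$ and the following property. Call a sequence of targets* generic *if $\|x^\star\|^2=O(n)$ and $x^{\star\top}Q_nx^\star\to0$. For every generic sequence, with arbitrary labels:*

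*(a) The bounded-Lipschitz distance between (4) and the law of $(U,V)$ under $P_{\rm out}$ tends to zero. Also, $V$ is tight under $P_{\rm in}$.*

*(b) $L$ is the asymptotic LR of the whole parameter vector. For every fixed $B$,*
$$\sup_{\mathcal A\subseteq\{\theta\in\mathbb R^d:\,|V|<B\}}\Big|P_{\rm in}(\mathcal A)-\int_{\mathcal A}L\,dP_{\rm out}\Big|\to0 .$$

*(c) For every $\alpha\in(0,1)$,*
$$\xi_n(z^\star)=\mathbb E_G(L-1)_++o(1),$$
$$\mathrm{Pow}_n(\alpha,z^\star)=\min_{k\ge0}\{k\alpha+\mathbb E_G(L-k)_+\}+o(1).$$
*For each $k$, the test $\{L>k\}$ attains the supremum in (2) up to $o(1)$.*

*Proof Sketch.* We raise the weight of the target's loss from $0$ to $1$. The resulting motion of the minimiser can be imitated by moving the other records. Moving them along their Stein kernels does this up to a small residual. Integration by parts shows that the change in likelihood depends essentially on $(U,V)$ alone. The Gaussian part of the features then cancels the residual exactly, at negligible cost. This exact cancellation gives control in total variation, and hence over every attack. The full proof is in Appendix B.

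**Almost all targets are generic.** Draw $x^\star$ from any law with $\|\mathbb E x^\star x^{\star\top}\|=O(1)$. Then $\mathbb E[x^{\star\top}Q_nx^\star]\to0$ and $\mathbb E\|x^\star\|^2=O(n)$. The conclusions therefore hold for all but a vanishing fraction of such targets. This includes records from $\mathcal D$, mislabelled records, and random out-of-distribution canaries.

**Target-dependent hardness.** Let $\eta=\gamma f''(U')/(1+\gamma f''(U'))$, the target's leverage in the fitted model. Gaussian integration by parts gives $\mathbb E_G[Vf'(U')]=\mathbb E_G\eta$. The KL divergence of the two-dimensional game is therefore

$$\mathbb E_G\log L(U',V')=\frac m2\,\mathbb E_G f'(U')^2+\mathbb E_G\Big[\log\frac1{1-\eta}-\eta\Big].$$

The first term is the expected squared Mahalanobis norm of the target's gradient, divided by $2n$. The second is nonnegative and depends only on leverage.

**Connection to Azize and Basu (2025).** Take centred data, trivial $\omega$ and $\ell(u,y)=-u$. Then (1) is a rescaled empirical mean, $C$ is the data covariance, and $\log L=V-m/2$. This is their score, now with dependent coordinates.

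For curved losses, the influence function does not determine the leakage. Let $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1)$ be independent, and let $\ell(u,y)=\sqrt{1+(u-y)^2}$. By symmetry, both $\bar\theta$ and the population minimiser are zero. A generic target with $y^\star=0$ and $\|x^\star\|^2=d$ thus has zero influence function. Yet (5) strictly shrinks $|U|$, so its leakage stays bounded away from zero.

**Connection to other techniques.** The form of (3), a Jacobian times a ratio of noise densities, appears in objective perturbation (Chaudhuri et al., 2011). Here the mechanism adds no noise, and the other records play that role. The first equation in (5) is the leave-one-out relation of El Karoui et al. (2013) and Sur and Candès (2019). It describes one prediction, and does not limit what the remaining parameters reveal. Our proof also draws on derivatives with respect to the design (Bellec and Zhang, 2023), Stein kernels of Gaussian functionals (Chatterjee, 2009; Nourdin and Peccati, 2012), and the computation of scores by Malliavin integration by parts (Gobet, 2001).

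## 4 IMPACT OF RESTRICTED ACCESS

Now suppose that the attacker sees only the prediction at the target, or equivalently $U$. This includes every attack based on the target's loss or logit. Let $L_{\rm pred}$ be (3) with $(V,m)$ replaced by $(\gamma U/s^2,\gamma^2/s^2)$, and put

$$m_\perp=m-\frac{\gamma^2}{s^2}=\frac1n\min_{c\in\mathbb R}\big\|C^{-1/2}x^\star-c\,C^{1/2}H^{-1}x^\star\big\|^2 .$$

**Theorem 4.1 (Leakage of the target's prediction).** *Assume (A1)–(A4), and take generic targets with $\|x^\star\|^2\ge n/K$.*

*(a) The laws of $U$ under $P_{\rm out}$ and $P_{\rm in}$ are within $o(1)$ in total variation of those of $U$ and $U'$ in (4)–(5). The optimal advantage and power from $U$ alone are given by Theorem 3.1(c), with $L_{\rm pred}$ in place of $L$.*

*(b) Suppose that $m,\gamma,s^2$ converge, and that $f'$ converges pointwise to a function that is not identically zero. If $m_\perp\to0$, the prediction alone gives an asymptotically optimal attack. Otherwise its limiting power is strictly below the optimum at every $\alpha\in(0,1)$.*

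**A common covariance.** If $\Sigma_\omega=\Sigma$ for all $\omega$, then

$$V=\frac{\lambda\,x^{\star\top}\Sigma^{-1}(\theta-\bar\theta)+(\mathbb E\kappa_1)\,U}{\mathbb E\psi_1^2}.$$

The optimal attack thus queries the model at $x^\star$ and at $\Sigma^{-1}x^\star$. It combines the logit used by Carlini et al. with the covariance score of Azize and Basu. Here $m_\perp=0$ exactly when $x^\star$ is an eigenvector of $\Sigma$. In particular, the logit alone is optimal when $\Sigma$ is a multiple of the identity, even for non-Gaussian features.

## 5 CONCLUSION & FUTURE WORK

For generic targets, two predictions contain asymptotically all the membership information in a high-dimensional risk minimiser. The leakage is an explicit function of the target's loss and three quadratic forms.

The results are asymptotic. They do not cover non-generic targets, vector-valued predictors, losses with unbounded slope, or non-quadratic penalties. Our attacker knows $\mathcal D$, so the optimal power bounds that of every less informed attacker. The number of reference samples needed to attain it, in the sense of Haghifam et al. (2025), is not addressed here.

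## A OUTLINE OF THE APPENDIX

Section B.1 collects standard facts and notation. Section B.2 proves Theorem 3.1 from two lemmas. Section B.3 gives the technical tools, and Section B.4 uses them to prove the two lemmas. Section B.5 proves Theorem 4.1.

## B MISSING PROOFS

### B.1 Background and Notation

Matrix norms are operator norms unless marked $F$ for Frobenius. The constants in $\lesssim$ and $O(\cdot)$ depend only on $K$ and on the bounds for $\|x^\star\|^2/n$ and the derivatives of $f$. A limit proved for every sequence in a family holds uniformly over that family.

We use four standard facts. In the first two, $g,g'$ are independent standard Gaussian vectors, and functions are locally Lipschitz with gradients of polynomial growth (Nourdin and Peccati, 2012).

**(F1)** $\mathrm{Cov}(a(g),b(g))=\int_0^1\mathbb E\langle\nabla a(rg+\sqrt{1-r^2}g'),\nabla b(g)\rangle\,dr$. In particular, $\mathrm{Var}\,a\le\mathbb E\|\nabla a\|^2$.

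**(F2)** For a vector field $Y$, put $\delta(Y)=\langle g,Y\rangle-\operatorname{div}Y$. Then $\mathbb E\langle\nabla a,Y\rangle=\mathbb E[a\,\delta(Y)]$ and $\mathbb E\delta(Y)^2\le\mathbb E\|Y\|^2+\mathbb E\|\nabla Y\|_F^2$.

**(F3)** By Gaussian concentration, the $x_i$ have sub-Gaussian norm $O(1)$. Let $X$ have rows $x_1^\top,\dots,x_n^\top$, and write $\mu_i=\mu_{\omega_i}$ and $\sigma_i=\sigma_{\omega_i}$. By the standard net bound (Vershynin, 2018), $\|X\|/\sqrt n$ has bounded moments of every order. For a constant $K_1$, the event
$$\mathcal E=\Big\{\|X\|\le K_1\sqrt n,\ \sum_i\|\mu_i\|^2\le K_1^2n\Big\}$$
has probability tending to one.

**(F4)** In a product of $n$ probability spaces, the Hamming distance to a set of probability at least $1/3$ is $O_P(\sqrt n)$ (McDiarmid, 1989).

**The interpolation.** From now on, $\|x^\star\|^2\lesssim n$, and $f$ is any convex $C^3$ function whose first three derivatives are $O(1)$. We abbreviate $f'(U(\theta))$ to $f'$, and likewise $f''$. For $t\in[0,1]$, let

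$$\theta_t=\arg\min_\theta\ \sum_{i=1}^n\ell(x_i^\top\theta,y_i)+tf(U(\theta))+\frac{\lambda n}2\|\theta\|^2,$$

and let $P_t$ be its law. Define $u=X\theta_t$, $\psi$, $D=\operatorname{diag}(D_i)$ and $\kappa$ at $\theta_t$, using

$$A=(X^\top DX+tf''x^\star x^{\star\top}+\lambda nI)^{-1}.$$

We display the subscript $t$ only when needed. The first-order condition is

$$X^\top\psi+tf'x^\star+\lambda n\theta=0. \tag{6}$$

Write $d(\cdot)[W]$ for the derivative with respect to $X$ in a direction $W\in\mathbb R^{n\times d}$. Differentiating (6) gives

$$\partial_t\theta=-f'Ax^\star,\qquad d\theta[W]=-A\,J[W],\qquad J[W]=W^\top\psi+X^\top DW\theta. \tag{7}$$

We always have $\|A\|\lesssim1/n$. When $\|X\|\lesssim\sqrt n$, (6) and (7) give

$$\|\theta\|\lesssim1,\qquad\|d\theta[W]\|\lesssim n^{-1/2}\|W\|_F,\qquad\|du[W]\|\lesssim\|W\|_F. \tag{8}$$

Finally, fix a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$.

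### B.2 Proof of Theorem 3.1

**Lemma B.1 (Integration by parts for the minimiser).** *For large $n$, the matrices $C,H$ and their inverses have norm $O(1)$. There exist a function $\chi\in[0,1]$ of the $n$ records and a positive semidefinite quadratic form $q$, both independent of $x^\star,f,t$, such that:*

- *$\Pr(\chi=1)\to1$, and $\|X\|\lesssim\sqrt n$ wherever $\chi>0$;*
- *$\operatorname{tr}q\to0$;*
- *for every $t\in[0,1]$ and bounded $C^1$ function $\varphi$,*

$$\Big|\mathbb E\big[\chi\nabla\varphi(\theta_t)^\top Ax^\star\big]-\mathbb E\big[\chi\,\varphi(\theta_t)(V+tmf')\big]\Big|\lesssim\|\varphi\|_\infty\Big(n^{-1/2}+\sqrt{q(C^{-1}x^\star)}\Big). \tag{9}$$

**Lemma B.2 (Concentration of the leverage).** *Let $\hat\gamma_t=x^{\star\top}(X^\top D_tX+\lambda nI)^{-1}x^\star$ and $\bar\gamma=\mathbb E\hat\gamma_0$. Then $\sup_t\mathbb E|\hat\gamma_t-\bar\gamma|\to0$.*

Define $Q_n$ by $x^\top Q_nx=q(C^{-1}x)+q(H^{-1}x)$. Then $\operatorname{tr}Q_n\to0$. It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that bounded scalar parameters converge. By Arzelà–Ascoli, we may also assume that $f'$ and $f''$ converge locally uniformly.

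**Step 1: The LR along the interpolation.** This step assumes only $q(C^{-1}x^\star)\to0$. Apply (9) to $\varphi=\tanh V$. Since $|\nabla V^\top Ax^\star|\lesssim1$, we get $\mathbb E[\chi|V(\theta_t)|]\lesssim1$. Hence

$$P_t(|V|\ge B)\lesssim1/B+o(1). \tag{10}$$

For a bounded $C^1$ function $\varphi$, (7) gives

$$\partial_t\varphi(\theta_t)=-\nabla(f'\varphi)^\top Ax^\star+\varphi f''\,x^{\star\top}Ax^\star .$$

By Sherman–Morrison, $x^{\star\top}Ax^\star=\hat\gamma_t/(1+tf''\hat\gamma_t)$. Apply (9) to $f'\varphi$, and use Lemma B.2. Uniformly in $t$ and $\varphi$,

$$\mathbb E[\chi\,\partial_t\varphi(\theta_t)]=\mathbb E\big[\chi\,(\varphi\,\partial_t\log\bar L_t)(\theta_t)\big]+o(1)\|\varphi\|_\infty, \tag{11}$$

where

$$\bar L_t=(1+t\bar\gamma f'')\exp\big(-tf'V-t^2mf'^2/2\big).$$

Now let $\varphi$ have compact support in $\{|V|<B\}$. On this set, $\bar L_t$ is $C^1$ and bounded above and below by positive constants depending on $B$. Applying (11) to $\varphi\bar L_1/\bar L_t$ shows that

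$$\frac{d}{dt}\,\mathbb E\big[\chi\,(\varphi\bar L_1/\bar L_t)(\theta_t)\big]=o(1)\|\varphi\|_\infty .$$

Integrate over $t$ and remove $\chi$. Such test functions determine total variation on an open set, so

$$\sup\big\{|P_1(\varphi)-P_0(\bar L_1\varphi)|:\ \varphi\text{ Borel},\ |\varphi|\le\mathbf 1_{\{|V|<B\}}\big\}\to0. \tag{12}$$

**Step 2: Asymptotic normality.** Take $f(u)=au$ for a fixed real $a$. By (10), we may assume that $V$ converges in law under $P_0$ to some $V_\infty$. Use (12) with $\varphi=h(B-|V|)$, and let $n\to\infty$ and then $B\to\infty$. By (10) at $t=1$ and monotone convergence,

$$\mathbb E\exp(-aV_\infty-a^2m_\infty/2)=1,\qquad m_\infty=\lim m.$$

This holds for every real $a$, so $V_\infty\sim\mathcal N(0,m_\infty)$.

Apply this with $x^\star$ replaced by $Cv$. Whenever $\|v\|^2\lesssim n$ and $q(v)\to0$, the variable $v^\top H(\theta_0-\bar\theta)$ is asymptotically $\mathcal N(0,v^\top Cv/n)$. Such sequences $v$ form a vector space. By Cramér–Wold, any fixed number of these variables are asymptotically jointly Gaussian, with covariances $v^\top Cv'/n$. For a generic target, the choices $H^{-1}x^\star$ and $C^{-1}x^\star$ give (4) under $P_0$.

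**Step 3: Replacing $\bar\gamma$ by $\gamma$.** Return to the target's own $f$. The argument of Step 2 shows that the limit of $\bar L_1$ has mean one under the limit of (4). So does the limit of $L$, by the change of variables in Section 3. Their difference is the limit of

$$(\bar\gamma-\gamma)f''\exp(-f'V-mf'^2/2).$$

It has constant sign and mean zero, so it vanishes almost surely. Thus (12) holds with $L$ in place of $\bar L_1$.

**Step 4: A random extra record is invisible.** We have $P_{\rm in}=P_1$, while $P_{\rm out}$ is the average of $P_1$ over targets $z\sim\mathcal D$. We claim that $\mathrm{TV}(P_{\rm out},P_0)\to0$.

The set
$$\mathcal G=\{z=(x,y):\|x\|\le K_1\sqrt n,\ x^\top Q_nx\le(\operatorname{tr}Q_n)^{1/2}\}$$
has $\mathcal D$-probability tending to one. Steps 1–3 hold uniformly on it. Fix $B\ge2$ and put

$$L_z^B=L_z\,h(B-|V_z|),\qquad\Lambda=\mathbb E_z[\mathbf 1_{\mathcal G}L^B_z].$$

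The functions $L_z^B$ of $(U_z,V_z)$ are uniformly bounded and Lipschitz. By (10) and (12), $P_0(\Lambda)\ge1-O(1/B)-o(1)$.

For independent $z,z'$, the cross-covariances from Step 2 have the form $x^\top Mx'/n$ with $\|M\|\lesssim1$. Their second moments are $O(1/n)$. Joint normality therefore gives

$$\mathrm{Var}_{P_0}\Lambda=\mathbb E_{z,z'}\big[\mathbf 1_{\mathcal G\times\mathcal G}\,\mathrm{Cov}_{P_0}(L_z^B,L_{z'}^B)\big]\to0 .$$

Consequently, uniformly over events $\mathcal A$,

$$P_{\rm out}(\mathcal A)\ge P_0(\Lambda\mathbf 1_{\mathcal A})-o(1)\ge P_0(\mathcal A)-O(1/B)-o(1).$$

Letting $B\to\infty$ proves the claim. Parts (a) and (b) follow.

**Step 5: The trade-off function.** By (a) and (b), for each fixed $k$,

$$\int\min(dP_{\rm in},k\,dP_{\rm out})=P_{\rm out}(\min(L,k))+o(1)=\mathbb E_G\min(L,k)+o(1).$$

The quantity $P_{\rm in}(L\le k)+kP_{\rm out}(L>k)$ has the same value up to $o(1)$. Since $\mathbb E_GL=1$, the supremum in (2) is $\mathbb E_G(L-k)_++o(1)$, and $\{L>k\}$ attains it up to $o(1)$. Both the supremum and $\mathbb E_G(L-k)_+$ are 1-Lipschitz in $k$, and only $k\le1/\alpha$ matters in (2). This gives the trade-off function, and $k=1$ gives the leakage. ∎

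### B.3 The Technical Lemmas

**Lemma B.3 (Stein kernel).** *There is a matrix $\tau=\tau(\omega,g)$ with $\|\tau\|\lesssim1$ such that*

$$\mathbb E[a(x)\,v^\top(x-\mu_\omega)\mid\omega]=\mathbb E[\nabla a(x)^\top\tau v\mid\omega] \tag{13}$$

*for every $v$ and every $C^1$ function $a$ whose gradient has polynomial growth. Moreover, $\|\mathbb E[b(\tau-\Sigma_\omega)]\|_F\lesssim1$ for every random variable $b$ with $|b|\lesssim1$.*

*Proof.* Fix $\omega$, and write $\bar F=F_\omega-\mu_\omega$. Put

$$G(g)=\int_0^1\mathbb E_{g'}\nabla\bar F(rg+\sqrt{1-r^2}g')\,dr,\qquad\tau=\nabla\bar F\,G^\top+\sigma_\omega^2I .$$

Then (13) follows from (F1). Linear choices of $a$ give $\mathbb E[\tau\mid\omega]=\Sigma_\omega$. Differentiating the Gaussian kernel gives

$$\nabla(G^\top v)=\int_0^1\frac r{\sqrt{1-r^2}}\,\mathbb E_{g'}\big[\nabla\bar F(rg+\sqrt{1-r^2}g')^\top v\,g'^\top\big]\,dr .$$

By Bessel's inequality, this has Frobenius norm at most $K\|v\|$.

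For a deterministic matrix $M$, let $Y=G^\top M^\top\bar F$. Fact (F1) says that $\delta(G^\top v)=v^\top\bar F$. The product rule then yields

$$\langle\nabla\bar F\,G^\top,M\rangle=\bar F^\top M\bar F-\delta(Y).$$

Since $\mathrm{Cov}(\bar F)\preceq K^2I$, both terms on the right have variance $O(\|M\|_F^2)$, by (F1) and (F2) respectively. Hence $\mathbb E\langle\tau-\Sigma_\omega,M\rangle^2\lesssim\|M\|_F^2$. Cauchy–Schwarz gives the last claim. ∎

Below, a record includes its latent variables, and $\tau_i=\tau(\omega_i,g_i)$. Let $\varepsilon_i=\operatorname{sign}\ell'(0,y_i)$ if record $i$ satisfies both inequalities of (A4), and let $\varepsilon_i=0$ otherwise. Define the weights

$$p_i=\varepsilon_i\,h(\varepsilon_iu_i).$$

If $p_i\ne0$, then $\varepsilon_iu_i>0$, and convexity gives $\varepsilon_i\psi_i\ge1/K$. Therefore

$$p^\top\psi\ge\|p\|_1/K,\qquad p^\top Du\ge0. \tag{14}$$

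**Lemma B.4 (Stability).** *Take two datasets with design norms $O(\sqrt n)$ that differ in $k$ records. At $t=0$, the differences between their fitted quantities satisfy*

$$\|\Delta\theta\|\lesssim\sqrt{k/n},\qquad\|\Delta A\|_F\lesssim\sqrt k/n.$$

*Each of the vectors $(\psi_i)$, $(\psi_i^2)$, $(D_i)$, $(D_i\psi_i)$, $(p_i)$, $(\kappa_i)$ changes by $O(\sqrt k)$ in Euclidean norm. The same bounds hold with $k=1$ when a record is deleted or $t$ is changed.*

*Proof.* At any $\theta$, the gradients of the two objectives differ by $O(\sqrt{nk})$. Strong convexity bounds $\Delta\theta$, and so $\|\Delta u\|\lesssim\sqrt k$ on the common rows. The first five vectors have entries that are bounded Lipschitz functions of $u_i$, which proves their bounds.

The Hessians differ by $X^\top(\Delta D)X$ on the common rows, plus terms of rank $O(k)$ and norm $O(n)$. This difference has Frobenius norm $O(n\sqrt k)$, which bounds $\Delta A$. Thus the diagonal of $XAX^\top$, whose entries are bounded, changes by $O(\sqrt k)$ on the common rows. This bounds $\Delta\kappa$.

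A deleted record, like the term $tf(U)$, has gradient $O(\sqrt n)$ and a Hessian of rank at most one and norm $O(n)$. The same argument applies. ∎

**Lemma B.5 (Concentration).** *Work at $t=0$.*

*(i) Let $\Phi$ be a real function of the records with bounded fourth moment. Suppose that $|\Delta\Phi|\lesssim(\log n)\sqrt{k/n}$ whenever two datasets lie in a given event of probability $1-o(1)$ and differ in $k$ records. Then $\mathrm{Var}\,\Phi\to0$.*

*(ii) Let $a_i$ be $\psi_i$, $\psi_i^2$ or $\kappa_i$. Let $w_i=w(\text{record }i)$ take values in any Euclidean space, with $\|w_i\|\lesssim1+\|\mu_i\|$. Then $Z=n^{-1}\sum_ia_iw_i$ satisfies $\mathbb E\|Z-\mathbb EZ\|^2\to0$.*

*Proof.* (i) Take a median of $\Phi$ conditional on the event. Apply (F4) to the parts of the event where $\Phi$ is at least, and at most, this median. It follows that $\Phi$ is within $O_P(n^{-1/4}\log n)$ of the median. The moment bound finishes the proof.

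(ii) The operator $\mathbb E[w_1w_1^\top]$ has bounded trace. Let $\nu_1\ge\nu_2\ge\cdots$ be its eigenvalues, and fix $r$. By Lemma B.4 and Cauchy–Schwarz on $\mathcal E$, part (i) applies to each of the first $r$ coordinates of $Z$ in an eigenbasis. For the remaining component, boundedness of the $a_i$ gives

$$\mathbb E\|Z^\perp\|^2\lesssim\frac1n+\mathbb E|\langle w_1^\perp,w_2^\perp\rangle|\le\frac1n+\Big(\sum_{j>r}\nu_j^2\Big)^{1/2}\lesssim\frac1n+\frac1{\sqrt r}.$$

Let $n\to\infty$ and then $r\to\infty$. ∎

**Lemma B.6 (Non-degeneracy).** *There is a constant $c_0>0$ such that, at $t=0$, $\Pr(\|p\|_1\ge3c_0n)\to1$. For large $n$, also $C\succeq c_0K^{-4}I$.*

*Proof.* The gradient of the objective at zero is $\sum_i\ell'(0,y_i)x_i$. Given all $(\omega_i,g_i)$, it is Gaussian with covariance $\sum_i\sigma_i^2\ell'(0,y_i)^2I$. By (A1), (A4) and Anderson's inequality, its norm is $\gtrsim n$ with probability $1-o(1)$. On $\mathcal E$, the gradient is $O(n)$-Lipschitz. Hence $\|\theta_0\|\asymp1$ with probability $1-o(1)$.

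Let $\theta^{(1)}$ be the minimiser without record 1. By Lemma B.4, with probability $1-o(1)$,

$$\|\theta^{(1)}\|\asymp1,\qquad|u_1-x_1^\top\theta^{(1)}|\lesssim1 .$$

Condition on a value of $\theta^{(1)}$ with norm $\asymp1$. By (A4) and Chebyshev's inequality, with probability at least $1/(2K)$ we have both $\varepsilon_1\ne0$ and $|F_{\omega_1}(g_1)^\top\theta^{(1)}|\lesssim1$. Given such $(\omega_1,g_1)$, the variable $\varepsilon_1\sigma_1\zeta_1^\top\theta^{(1)}$ is a centred Gaussian with variance bounded below. It exceeds any prescribed constant with probability bounded below.

Thus $\Pr(\varepsilon_1u_1\ge1)\ge4c_0$ for some $c_0>0$ and all large $n$. On this event, $|p_1|=1$ and $\psi_1^2\Sigma_{\omega_1}\succeq K^{-4}I$. This bounds $C$ below. Lemma B.5(i), applied to $\|p\|_1/n$, gives the other claim. ∎

**The cutoff.** By mollification, choose a smooth function $N(X)$ that is 1-Lipschitz in Frobenius norm and satisfies $|N(X)-\|X\||\le1$. Define

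$$\chi=h\Big(K_1+2-\frac{N(X)}{\sqrt n}\Big)\,h\Big(\frac{\|p(\theta_0)\|_1}{c_0n}-2\Big).$$

Then $\Pr(\chi=1)\to1$. As a function of $X$, $\chi$ is $C^1$ with compact support. By (8),

$$|d\chi[W]|\lesssim n^{-1/2}\|W\|_F. \tag{15}$$

On its support, Lemma B.4 gives $\|p(\theta_t)\|_1\ge c_0n$ for every $t$, once $n$ is large.

The next lemma cancels an arbitrary error in the gradient by moving only the variables $\zeta_i$. We write $\nabla_X$ for the Jacobian in $X$ with all $(\omega_i,g_i)$ held fixed. In particular, the $\tau_i$ are never differentiated.

**Lemma B.7 (Exact cancellation).** *Let $e\in\mathbb R^d$ depend on $X$ and $(\omega_i,g_i)_{i\le n}$, and be $C^1$ in $X$. For every $t$ and bounded $C^1$ function $\varphi$,*

$$\big|\mathbb E[\chi\nabla\varphi(\theta_t)^\top Ae]\big|\lesssim\frac{\|\varphi\|_\infty}{\sqrt n}\Big(\mathbb E\big[\mathbf 1_{\chi>0}(\|e\|^2+\|\nabla_Xe\|_F^2)\big]\Big)^{1/2}.$$

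*Proof.* Work on the support of $\chi$. Put

$$b=X^\top Dp,\qquad\beta_1=p^\top\psi,\qquad\beta_2=\beta_1+\theta^\top b .$$

By (14), $\beta_2\ge\beta_1\gtrsim n$. For any vector $a$, we have $J[pa^\top]=(\beta_1I+b\theta^\top)a$. Hence

$$J[pa^\top]=e\qquad\text{for}\quad a=Se,\quad S=\beta_1^{-1}(I-b\theta^\top/\beta_2).$$

By (8), the quantities $b,\beta_1,\beta_2$ have size $O(n)$ and derivatives of operator norm $O(\sqrt n)$. Therefore $\|S\|\lesssim1/n$ and $\|dS[W]\|\lesssim n^{-3/2}\|W\|_F$. A linear map into $\mathbb R^d$ has Frobenius norm at most $\sqrt d$ times its operator norm. It follows that

$$\|a\|+\|\nabla_Xa\|_F\lesssim(\|e\|+\|\nabla_Xe\|_F)/n .$$

Similarly, $\|p\|+\|\nabla_Xp\|_F\lesssim\sqrt n$.

Let $Y$ have rows $\chi p_ia^\top/\sigma_i$ when $\varepsilon_i\ne0$, and zero rows otherwise. Regard it as a vector field in $\zeta=(\zeta_i)_i$. Since $\sigma_i\le K$ always, and $\sigma_i\ge1/K$ on the nonzero rows,

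$$\|Y\|_F+\|\nabla_\zeta Y\|_F\lesssim n^{-1/2}\,\mathbf 1_{\chi>0}\,(\|e\|+\|\nabla_Xe\|_F).$$

By (7), $\langle\nabla_\zeta\varphi(\theta_t),Y\rangle=-\chi\nabla\varphi^\top Ae$. Apply (F2) conditionally on all $(\omega_i,g_i)$. ∎

### B.4 Proofs of Lemmas B.1 and B.2

**Proof of Lemma B.1.** The bounds on $C$ and $H$ follow from Lemma B.6, $\|\Sigma_\omega\|\lesssim1$ and $\kappa_i\ge0$. The cutoff $\chi$ was constructed above.

**Step 1: An exact identity.** Define

$$\hat C_t=\frac1n\sum_i\psi_i^2\tau_i,\qquad\hat H_t=\lambda I+\frac1n\sum_i\kappa_i\tau_i^\top,$$
$$R_t=\hat H_t\theta_t+\frac1n\sum_i\psi_i\mu_i-\frac1n\sum_iD_i\psi_i\,\tau_i^\top Ax_i .$$

Let $v=C^{-1}x^\star$, and let $T$ have rows $(\tau_iv)^\top/n$. Then $\|T\|_F\lesssim1$. Let $T_i$ be $T$ with all rows except the $i$-th set to zero, and put $W=\sum_i\psi_iT_i$. By (7),

$$d\psi_i[T_i]=\frac1n\big(\kappa_i\,\theta^\top\tau_iv-D_i\psi_i\,x_i^\top A\tau_iv\big).$$

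Apply (13) to record $i$, with the function $\chi\varphi(\theta_t)\psi_i$ and the vector $v/n$. Sum over $i$. On the left, (6) gives

$$\frac1n\sum_i\psi_iv^\top(x_i-\mu_i)=-tmf'-\lambda v^\top\theta-\frac1n\sum_i\psi_iv^\top\mu_i .$$

On the right, use the product rule and (7). Rearranging gives

$$\mathbb E\big[\chi\nabla\varphi^\top AJ[W]\big]=\mathbb E\big[\chi\varphi\,(tmf'+v^\top R_t)\big]+\mathbb E\big[\varphi\,d\chi[W]\big]. \tag{16}$$

The last term is $O(n^{-1/2}\|\varphi\|_\infty)$ by (15). The same calculation is valid with $t=0$, any $v$, and $\varphi$ and $\chi$ replaced by $1$, because the derivatives have polynomial growth in $X$. It gives $\mathbb ER_0=0$.

**Step 2: The quadratic form.** Put $r=R_0-H(\theta_0-\bar\theta)$, so that $\mathbb Er=0$. Define

$$\begin{aligned}q(v)={}&\frac1n\mathbb E\|(\hat C_0-C)v\|^2+\frac1n\mathbb E\|(\hat H_0-H)^\top v\|^2\\&+\frac1{n^2}\sum_i\mathbb E\big[(\theta_0^\top\tau_iv)^2+(\mu_i^\top v)^2\big]+\mathbb E(r^\top v)^2 .\end{aligned} \tag{17}$$

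We show that $\operatorname{tr}q\to0$. Lemma B.3 and exchangeability give

$$\|\mathbb E\hat C_0-C\|_F+\|\mathbb E\hat H_0-H\|_F\lesssim1. \tag{18}$$

Apply Lemma B.5(ii) with the norm $\|\cdot\|_F/\sqrt n$. With (18), it shows that the first two terms of (17) have vanishing trace. The third has trace $O(1/n)$. It remains to prove $\mathbb E\|r\|^2\to0$.

Let $Z=\hat H_0-\mathbb E\hat H_0$. Up to a deterministic vector, $r$ equals

$$Z\theta_0+(\mathbb E\hat H_0-H)\theta_0+\frac1n\sum_i\psi_i\mu_i-\frac1n\sum_iD_i\psi_i\tau_i^\top Ax_i .$$

Since $r$ is centred, it suffices that each of these four terms has vanishing total variance.

The fourth has norm $O(\|X\|/n)$. The third is covered by Lemma B.5(ii). For the second, Lemma B.5(i) applied to unit linear functionals gives $\|\mathrm{Cov}\,\theta_0\|\to0$, and we use (18).

For the first term, let $\Theta=\mathbb E[\theta_0\theta_0^\top]$, which has bounded trace. Lemma B.5(ii), with the Euclidean seminorm $M\mapsto\operatorname{tr}(M\Theta M^\top)^{1/2}$, gives

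$$\mathbb E\operatorname{tr}(Z\Theta Z^\top)\to0 .$$

Put $\Gamma(M)=\theta_0^\top M\theta_0-\operatorname{tr}(M\Theta)$. Lemma B.5(i) gives $\mathbb E|\Gamma(M)|\to0$ uniformly over deterministic $M$ with $\|M\|\lesssim1$. This remains true if $M$ depends on at most two records. Indeed, resampling those records makes the minimiser independent of $M$, and moves it by $O(n^{-1/2})$ in $L^2$ by strong convexity.

Writing $\bar M=\mathbb E\hat H_0-\lambda I$, we have

$$\|Z\theta_0\|^2-\operatorname{tr}(Z\Theta Z^\top)=\frac1{n^2}\sum_{i,j}\kappa_i\kappa_j\Gamma(\tau_i\tau_j^\top)-\frac2n\sum_i\kappa_i\Gamma(\tau_i\bar M)+\Gamma(\bar M^\top\bar M).$$

The $\kappa_i$ are bounded, so the right side tends to zero in $L^1$. Hence $\mathbb E\|Z\theta_0\|^2\to0$, and $\operatorname{tr}q\to0$.

**Step 3: Replacing $v^\top R_t$ by $V$.** Work on $\{\chi>0\}$, and let $\Delta$ denote the change from time $0$ to time $t$. Since $V(\theta_t)=v^\top H(\theta_t-\bar\theta)$,

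$$\begin{aligned}v^\top R_t-V(\theta_t)={}&v^\top r+v^\top(\hat H_0-H)\Delta\theta+(\Delta\kappa)^\top T\theta_t\\&+\frac1n\sum_i(\Delta\psi_i)\,\mu_i^\top v-\Delta\big\langle\operatorname{diag}(D\psi)\,T,\ XA\big\rangle .\end{aligned}$$

Lemma B.4 gives

$$\|\Delta\theta\|+\|X\Delta A\|_F\lesssim n^{-1/2},\qquad\|\Delta\kappa\|+\|\Delta\psi\|+\|\Delta(D\psi)\|\lesssim1 .$$

Also $\|XA\|\lesssim n^{-1/2}$. The last term of the decomposition is therefore at most a constant times

$$\|\Delta(D\psi)\|\,\|T\|_F\|XA\|+\|T\|_F\|X\Delta A\|_F\lesssim n^{-1/2}.$$

Moreover, $\|T\theta_t\|\le\|T\theta_0\|+O(n^{-1/2})$. Applying Cauchy–Schwarz to the other terms and comparing with (17) gives

$$\mathbb E\big[\chi\,|v^\top R_t-V(\theta_t)|\big]\lesssim n^{-1/2}+\sqrt{q(v)}. \tag{19}$$

**Step 4: Replacing $J[W]$ by $x^\star$.** The residual is

$$e=J[W]-x^\star=(\hat C_t-C)v+X^\top\operatorname{diag}(D\psi)\,T\theta_t .$$

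We have $\hat C_tv=T^\top(\psi_i^2)_i$. On $\{\chi>0\}$, this vector differs from $\hat C_0v$ by $O(1)$, by Lemma B.4. By (8), its Jacobian has Frobenius norm $O(\|T\|_F)=O(1)$.

The second term of $e$ has norm $O(\sqrt n\|T\theta_t\|)$. Its Jacobian has three parts, from differentiating $X^\top$, $D\psi$ and $\theta_t$. By (8), their Frobenius norms are at most constants times

$$\sqrt d\,\|T\theta_t\|,\qquad\|X\|\,\|T\theta_t\|,\qquad n^{-1/2}\|X\|\,\|T\|_F .$$

Thus, on $\{\chi>0\}$,

$$\|e\|+\|\nabla_Xe\|_F\lesssim1+\|(\hat C_0-C)v\|+\sqrt n\,\|T\theta_0\| .$$

Lemma B.7 and (17) now give

$$|\mathbb E[\chi\nabla\varphi^\top Ae]|\lesssim\|\varphi\|_\infty\big(n^{-1/2}+\sqrt{q(v)}\big).$$

Together with (16) and (19), this proves (9). ∎

**Proof of Lemma B.2.** We first show that, with probability $1-o(1)$,

$$\max_i|x_i^\top A_0x^\star|\lesssim\sqrt{(\log n)/n}. \tag{20}$$

Let $A^{(i)}$ be the inverse Hessian of the objective without record $i$, evaluated at its own minimiser. By Lemma B.4, on $\mathcal E$,

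$$A_0^{-1}-(A^{(i)})^{-1}=D_ix_ix_i^\top+\sum_{j\ne i}b_jx_jx_j^\top,\qquad\|b\|\lesssim1 .$$

The resolvent identity gives

$$(1+D_ix_i^\top A^{(i)}x_i)\,x_i^\top A_0x^\star=x_i^\top A^{(i)}x^\star-\sum_{j\ne i}b_j\,(x_i^\top A^{(i)}x_j)(x_j^\top A_0x^\star).$$

The vectors $A^{(i)}x^\star$ and $A^{(i)}x_j$, for $j\ne i$, are independent of $x_i$. On $\mathcal E$ they have norm $O(n^{-1/2})$. By sub-Gaussianity and a union bound, all their inner products with $x_i$ are $O(\sqrt{(\log n)/n})$ with probability $1-o(1)$. Since $\|XA_0x^\star\|\lesssim1$, Cauchy–Schwarz gives (20).

Now take two datasets in $\mathcal E$ that satisfy (20) and differ in $k$ records. Let $A_0,A_0'$ be their inverse Hessians. By the resolvent identity and Lemma B.4,

$$\Delta\hat\gamma_0=\sum_jb_j\,(x_j^\top A_0x^\star)(x_j^\top A_0'x^\star),\qquad\|b\|\lesssim\sqrt k,$$

where $j$ runs over the records of both datasets. In each summand, at least one of the two inner products obeys (20). Each of the two families of inner products has Euclidean norm $O(1)$. Hence $|\Delta\hat\gamma_0|\lesssim\sqrt{k(\log n)/n}$. Since $\hat\gamma_0$ is bounded, Lemma B.5(i) gives $\mathrm{Var}\,\hat\gamma_0\to0$.

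The same identity, with $\|b\|\lesssim1$, gives $\sup_t|\hat\gamma_t-\hat\gamma_0|\lesssim\sqrt{(\log n)/n}$ whenever $\mathcal E$ and (20) hold. All $\hat\gamma_t$ are bounded, so the lemma follows. ∎

### B.5 Proof of Theorem 4.1

As before, we may assume that the parameters converge. The limits of $m,\gamma,s^2$ are positive.

(a) Theorem 3.1(a)–(b) gives weak convergence of the laws of $U$ under both hypotheses. We upgrade it to total variation.

On $\{\chi>0\}$, we have $x^{\star\top}Ax^\star\gtrsim1$. By (8), $\|d(A^{-1})[W]\|\lesssim n\|W\|_F$, and so $|d(x^{\star\top}Ax^\star)[W]|\lesssim\|W\|_F$. Thus $e=x^\star/(x^{\star\top}Ax^\star)$ satisfies $\|e\|+\|\nabla_Xe\|_F\lesssim\sqrt n$. For any bounded $C^1$ function $a$ on $\mathbb R$, Lemma B.7 with $\varphi=a(U)$ gives

$$|\mathbb E[\chi\,a'(U(\theta_t))]|\lesssim\|a\|_\infty .$$

The law of $U(\theta_t)$, weighted by $\chi$, therefore has a density of uniformly bounded variation. A tight family of such densities is relatively compact in $L^1(\mathbb R)$. So weak convergence implies convergence in total variation at $t=0$ and $t=1$. The explicit densities of $U$ and $U'$ in (4)–(5) converge to the same limits, by Scheffé's lemma. Finally, $\mathrm{TV}(P_0,P_{\rm out})\to0$, and the ratio of these explicit densities is $L_{\rm pred}$.

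(b) Work in the limiting game. The variable $V_\perp=V-\gamma U/s^2$ is independent of $U$ and has law $\mathcal N(0,m_\perp)$. Moreover,

$$L=L_{\rm pred}(U)\,\exp\big(-f'(U)V_\perp-m_\perp f'(U)^2/2\big).$$

If $m_\perp=0$, the two likelihood ratios coincide.

Otherwise, condition on a value of $U$ with $f'(U)\ne0$. Such values have positive probability. Then $L$ is a non-degenerate log-normal variable with mean $L_{\rm pred}(U)$. The strict form of Jensen's inequality gives

$$\mathbb E_G(L-k)_+>\mathbb E_G(L_{\rm pred}-k)_+\qquad\text{for all }k>0 .$$

Since $L>0$ and $\alpha<1$, the minimum in Theorem 3.1(c) is attained at some $k>0$. Evaluating the formula for $L_{\rm pred}$ at this $k$ proves the strict inequality. ∎
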